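# Convex Optimization and Regret Bound by Variation in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Mahdavi, Jin and Zhu (2011) bounded the regret of online convex optimization by the sequential variation of smooth costs, with algorithms that store only a few vectors. Without smoothness, the same bound follows if a nonsmooth convex problem is solved accurately in every trial. We show that this requires neither quadratic memory nor a polynomial dependence on the accuracy. Every Lipschitz convex function on the unit ball of $\mathbb R^d$ can be minimized to accuracy $\varepsilon$ with $d\,\mathrm{polylog}(d/\varepsilon)$ bits of memory and $(d\log\frac1\varepsilon)^{O(\log\log\frac1\varepsilon)}$ function values. To our knowledge, every earlier method with $d^{2-\Omega(1)}$ bits needs a number of queries that is polynomial in $1/\varepsilon$ or exponential in a power of $d$. As a consequence, we obtain the variation bound for nonsmooth costs in nearly linear memory. The main step is to compress a $d\times d$ preconditioner into a short record, from which the oracle can regenerate it.

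## 1 Introduction

In online convex optimization (Zinkevich, 2003), a learner picks a point $x_t$ from a convex set $\mathcal P\subset\mathbb R^d$ in each of $T$ trials and pays a convex cost $c_t(x_t)$. Its performance is measured by

$$\text{regret}=\sum_{t=1}^T c_t(x_t)-\min_{x\in\mathcal P}\sum_{t=1}^T c_t(x).$$

Hazan and Kale (2010) bounded the regret for linear costs by their total variation. Yang et al. (2011) and Chiang et al. (2012) treated smooth convex costs and used the differences between consecutive costs instead. A form of their measure that needs no differentiability is

$$\mathrm{EVAR}_T=\sum_{t=1}^T \mathrm{Lip}(c_t-c_{t-1})^2,\qquad c_0=0,$$

where Lip is the Lipschitz constant on $\mathcal P$. Their algorithms keep two sequences of points and have regret $O(\sqrt{\mathrm{EVAR}_T})$ plus a smoothness term. We ask what an algorithm with so little memory can do when the costs are not smooth.

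### 1.1 Variation without Smoothness

Yang et al. argued that smoothness is necessary. For identical costs, a variation bound gives an optimization method with rate $O(1/T)$, whereas first-order methods for nonsmooth functions cannot beat $1/\sqrt T$. Xie et al. (2024) give a formal version of this argument.

That lower bound needs a dimension at least as large as the number of queries. Over long horizons one can replace gradient steps by exact proximal steps, which need no smoothness (Chen et al., 2024). Each such step is a nonsmooth convex problem. A cutting-plane method solves it with few queries but stores about $d$ vectors. Subgradient descent stores a few vectors but makes $\mathrm{poly}(T)$ queries in every trial. The question is whether this choice is forced.

### 1.2 Convex Optimization with Limited Memory

Woodworth and Srebro (2019) posed the trade-off between memory and queries as an open problem. The table lists upper bounds for a 1-Lipschitz function on the unit ball. The notation $\tilde O$ hides powers of $\log(d/\varepsilon)$.

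| Method | Memory | Queries |
|---|---|---|
| Subgradient descent | $\tilde O(d)$ | $O(1/\varepsilon^2)$ |
| Cutting planes (Vaidya, 1996) | $\tilde O(d^2)$ | $\tilde O(d)$ |
| Recursive cutting planes, $1\le q\le d$ (Blanchard et al., 2023b) | $\tilde O(d^2/q)$ | $O(\frac dq\log\frac1\varepsilon)^q$ |
| This paper | $\tilde O(d)$ | $(d\log\frac1\varepsilon)^{O(\log\log\frac1\varepsilon)}$ |

Limited memory is known to cost a polynomial factor in $d$ (Marsden et al., 2022; Blanchard et al., 2023a; Chen and Peng, 2023). For the closely related feasibility problem with a separation oracle, Blanchard (2024) proved much more: nearly linear memory forces a polynomial dependence on $1/\varepsilon$, even for randomized algorithms. We show that convex minimization has no such lower bound.

Our method never stores a matrix. It stores a short description of $\tilde O(d)$ points, and queries the gradients at these points again whenever it needs them. We prove that the points can be chosen so that their gradients reduce a condition number $\kappa$ to about $\sqrt\kappa$. We also show how to find them recursively, with a recursion of depth $O(\log\log\kappa)$.

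Section 2 contains the algorithms and their analysis, and Section 3 lists open problems. Three auxiliary lemmas are proved in the appendices.

## 2 Algorithms and Main Results

Let $\|\cdot\|$ be the Euclidean norm, $\mathcal B$ its unit ball, and $\|v\|_M=\sqrt{v^\top Mv}$. We assume that $\mathcal P$ is closed and $r\mathcal B\subseteq\mathcal P\subseteq\mathcal B$. The *gauge* of a convex body $K$ with the origin in its interior is $f_K(x)=\inf\{t>0:x\in tK\}$.

A *query* to a function consists of a dyadic point and a precision $b$. It returns the value within $2^{-b}$, and a repeated query receives the same answer. An algorithm may query the cost function and the gauge of $\mathcal P$. Its *memory* is its entire working storage. As in Marsden et al. (2022), its random bits lie on a read-only tape that it may revisit.

**Theorem 1.** *Let $c$ be convex and 1-Lipschitz on $\mathcal P$, let $\varepsilon\le1/16$, and put $\ell=\log_2\frac1{r\varepsilon}$. A randomized algorithm returns, with probability at least $2/3$, a point $x\in\mathcal P$ with $c(x)\le\min_{\mathcal P}c+\varepsilon$. It uses*

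$$d\,(\ell+\log d)^{O(1)}\ \text{bits of memory}\qquad\text{and}\qquad (d\ell)^{O(\log\ell)}\ \text{queries and steps.}$$

**Remark:** Take $\mathcal P=\mathcal B$ and $\varepsilon=\exp(-d^\gamma)$ for a small constant $\gamma$. Theorem 1 uses $d^{1+O(\gamma)}$ bits and $d^{O(\log d)}$ queries. With this much memory, the earlier methods in the table need $\exp(d^{\Omega(1)})$ queries.

**Remark:** If the update rules may be arbitrary functions, as in Woodworth and Srebro (2019), the argument of Newman (1991) removes the tape. Write $m=d(\ell+\log d)^{O(1)}$. There are at most $2^{2^m}$ tables of oracle answers, and a table determines $c$ up to an error far below $\varepsilon$. By Hoeffding's inequality and a union bound, some fixed list of $O(2^m)$ tapes nearly preserves the success probability for every table. The algorithm then stores one random index into this list.

### 2.1 A Prox Method for Nonsmooth Costs

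Algorithm 1 keeps the decision and search sequences of Yang et al. but takes implicit steps. Updates of this kind are known (Chen et al., 2024). What is new is that Theorem 1 carries them out in small memory.

> **Algorithm 1: Prox method for nonsmooth costs**
>
> Set $x_1=z_0=0$. For $t=1,\dots,T$:
> 1. Predict $x_t$ and obtain query access to $c_t$.
> 2. Compute $z_t\approx\arg\min_{x\in\mathcal P}\{c_t(x)+\|x-z_{t-1}\|^2/(2\eta)\}$.
> 3. Compute $x_{t+1}\approx\arg\min_{x\in\mathcal P}\{c_t(x)+\|x-z_t\|^2/(2\eta)\}$.
>
> Both points are computed by Theorem 1, to within distance $\rho=1/(5T^2)$.

**Theorem 2.** *Let $c_1,\dots,c_T$ be convex and 1-Lipschitz, and let $\max\{1,\mathrm{EVAR}_T\}\le V\le4T$. With $\eta=1/\sqrt V$, Algorithm 1 satisfies*

$$\text{regret}\le\sqrt V+1$$

*with probability at least $1-1/T$. It uses $d(\ell+\log d)^{O(1)}$ bits and $(d\ell)^{O(\log\ell)}$ function values per trial, where $\ell=\log_2(16T/r)$.*

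*Proof.* Each subproblem is 1-strongly convex and $O(\sqrt T)$-Lipschitz, so accuracy $T^{-O(1)}$ in value suffices. We keep the best of $O(\log 2T)$ runs. All subproblems are then solved with probability at least $1-1/T$.

Let $x^*$ and $z^*$ be the exact minimizers that $x_t$ and $z_t$ approximate. For $u\in\mathcal P$, strong convexity gives

$$2\eta\,[c_t(z^*)-c_t(u)]\le\|u-z_{t-1}\|^2-\|u-z^*\|^2-\|z^*-z_{t-1}\|^2,$$

$$2\eta\,[c_{t-1}(x^*)-c_{t-1}(z^*)]\le\|z^*-z_{t-1}\|^2-\|z^*-x^*\|^2.$$

With $e_t=\mathrm{Lip}(c_t-c_{t-1})$, we also have

$$(c_t-c_{t-1})(x^*)-(c_t-c_{t-1})(z^*)\le\frac{\eta e_t^2}2+\frac{\|x^*-z^*\|^2}{2\eta}.$$

Combining the three inequalities and replacing $x^*,z^*$ by $x_t,z_t$ yields

$$c_t(x_t)-c_t(u)\le\frac{\|u-z_{t-1}\|^2-\|u-z_t\|^2}{2\eta}+\frac{\eta e_t^2}2+\rho+\frac{2\rho}\eta .$$

The sum over $t$ is at most $\frac1{2\eta}+\frac{\eta V}2+1$. ∎

### 2.2 A Recursive Sampler

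We derive Theorem 1 from an algorithm that samples from badly conditioned convex bodies.

Fix $L\ge\log_2d$, larger than an absolute constant, and put $n=dL$. *Polynomially many* means $n^{O(1)}$, and *small memory* means $dL^{O(1)}$ bits. A *$\kappa$-body* is a convex body $K$ with $\mathcal B\subseteq K\subseteq\kappa\mathcal B$.

A procedure samples from a distribution *with error $\delta$* if its output can be coupled with an exact sample so that, with probability at least $1-\delta$, the two agree to the requested precision. A *$\kappa$-sampler* does this for the uniform distribution on any $\kappa$-body, given queries to its gauge. Every procedure gives up when it exceeds its time or memory budget.

**Theorem 3.** *For every constant $a$ and every $\kappa\le2^L$, there is a $\kappa$-sampler with error $n^{-a}$ that uses small memory and $n^{O(\log(2+L/\log n))}$ queries and steps.*

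The recursion rests on the following result, which is proved in Section 2.3.

**Theorem 4 (compression).** *There is an absolute constant $C\ge20$ with the following property. Let $\kappa$ be an integer with $n^C\le\kappa\le2^L$, and let $f$ be the gauge of a symmetric $\kappa$-body. Given a $\kappa^C$-sampler with error $n^{-C}$, one can compute a record of $dL^{O(1)}$ bits that, with probability at least $1-2^{-L}$, specifies a positive definite matrix $M$ with*

$$n^{-1}\|v\|_M\le f(v)\le n^{17}\sqrt\kappa\,\|v\|_M\qquad\text{for all }v. \tag{1}$$

*The computation calls the sampler polynomially many times, one call at a time, and answers each query of the sampler with polynomially many queries to $f$. Apart from these calls, it uses small memory and polynomially many queries and steps.*

*The entries of $M$ are $L^{O(1)}$-bit rationals with a common denominator. Each can be computed from the record in small memory, with polynomially many queries to $f$ and no call to the sampler.*

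The last sentence is what makes the theorem useful. The sampler is expensive, but once the record is found, $M$ is cheap to read. We also need two lemmas, proved in Appendix A.

**Lemma 5.** *Let $M$ be a nonsingular $d\times d$ matrix of $L^{O(1)}$-bit rationals with a common denominator, whose entries can be read one at a time. Any entry of $M^{-1}$ can be computed to $L^{O(1)}$ binary places in small memory, with polynomially many reads and steps. If $M$ is positive definite, the same holds for a matrix $J$ with $J^\top MJ=I$.*

**Lemma 6.** *Let $n\le\kappa\le2^{O(L)}$, and let $U$ be convex on $\mathbb R^d$ with*

$$\|x\|/\kappa-\kappa\le U(x)\le\kappa(1+\|x\|^2).$$

*Then $O(n)$ calls to a $\kappa^{O(1)}$-sampler with error $\delta$ produce a sample from the density proportional to $e^{-U}$, with error $O(n(\delta+1/\kappa))$. Each query of the sampler is answered with $L^{O(1)}$ queries to $U$.*

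In Algorithm 2 we set $\theta=1/(3C)$ and $\delta=n^{-C'}$. The constants $C'$ and $C''$ are chosen in the proof.

> **Algorithm 2: Sampling from a $\kappa$-body $K$**
> 1. If $\kappa\le n^{C''}$, use the grid walk described below and return.
> 2. Put $\Lambda=\lceil\kappa^\theta\rceil$ and $K_0=K\cap\Lambda\mathcal B$. Recursively sample $y$ from $K_0$ and store $o=y/2$.
> 3. Put $S=(K_0-o)\cap(o-K_0)$. Apply Theorem 4 to the $4\Lambda$-body $4S$, using recursive calls as the sampler. Store the record of $M$.
> 4. Let $A=J/(8n^{17}\sqrt\Lambda)$, with $J$ from Lemma 5. Recursively sample $y'$ from $A^{-1}(K-o)$ and return $o+Ay'$.

*Proof of Theorem 3.* For the base case we use a theorem of Applegate and Kannan (1991). Let $f$ be convex and 1-Lipschitz on a cube of side $s$. A Metropolis walk on a grid, followed by a uniform choice in the final cell, samples from $e^{-f}$ on the cube within total variation $\delta$ in $\mathrm{poly}(d,s,1/\delta)$ steps. The walk stores only its position.

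We apply this to $f_K$ on a cube of side $\mathrm{poly}(d,\kappa,1/\delta)$, which carries almost all the mass. If $y$ has density proportional to $e^{-f_K}$ and $u$ is uniform on $[0,1]$, then $u^{1/d}y/f_K(y)$ is uniform on $K$. So the base case achieves error $\delta$ at polynomial cost.

Next consider step 2. Let $\mu$ be the centroid of $K_0$. The standard inclusion $\mu-K_0\subseteq d(K_0-\mu)$ gives

$$\mu+\frac{K_0-K_0}{d+1}\subseteq K_0 .$$

A uniform point $y$ lies in $\mu+(1-\delta/d)(K_0-\mu)$ with probability at least $1-\delta$. In that case $y+\frac2\alpha(K_0-K_0)\subseteq K_0$, where $\alpha=2d(d+1)/\delta$. Averaging with $\mathcal B\subseteq K_0$, and allowing for the rounding of $o$, gives

$$\tfrac1\alpha(K_0-K_0)+\tfrac14\mathcal B\subseteq S\subseteq\Lambda\mathcal B .$$

Thus $4S$ is a symmetric $4\Lambda$-body. Since $K\subseteq(\kappa/\Lambda)K_0$, inequality (1) gives

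$$A\mathcal B\subseteq S\subseteq K-o\subseteq\frac{\alpha\kappa}\Lambda S\subseteq\frac{2\alpha n^{18}\kappa}{\sqrt\Lambda}\,A\mathcal B .$$

Choose $C''$ large in terms of $C$ and $C'$. Then the last factor is at most $\kappa'=\kappa^{1-\theta/4}$. Also $4\Lambda\ge n^C$, $(4\Lambda)^C\le\kappa'$ and $2^{-L}\le\delta$. Every recursive call is therefore a call to a $\kappa'$-sampler, and the depth is

$$D=O(\log(2+L/\log n)),$$

with a constant that depends only on $\theta$.

If the recursive calls have error $\delta'\le n^{-C}$, the current call has error at most $2\delta'+2\delta$. All errors are thus at most $2^{D+2}\delta=L^{O(1)}\delta$. We choose $C'$ so that this is at most $n^{-\max(a,C)}$.

The gauges of $K_0$, $S$ and $A^{-1}(K-o)$ are computed from $f_K$ by bisection, using Lemma 5 to multiply by $A$. The bisections are well conditioned because $f_{K_0}(o)\le3/4$. None of these computations calls a sampler. Hence each level multiplies the cost by $n^{O(1)}$, and at most one call per level is active at any time.

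Each level adds $O(L)$ bits to the precisions that it passes on. Coordinates and tape addresses therefore have $O(L\log L)$ bits, and the total memory is small. ∎

*Proof of Theorem 1.* Assume $c(0)=0$. The function $\lambda c(x/\lambda)+3(\lambda-1)$ is jointly convex on $\{\lambda\ge\max(1,f_{\mathcal P}(x))\}$ and increasing in $\lambda$. Its value $\bar c(x)$ at $\lambda=\max(1,f_{\mathcal P}(x))$ is therefore a convex extension of $c$ to $\mathbb R^d$. It satisfies

$$c(x/\lambda)+2(\lambda-1)\le\bar c(x)\le4\lambda .$$

Let $L$ be a large constant multiple of $\ell+\log d$. Apply Lemma 6 and Theorem 3 to $U=(20d/\varepsilon)\bar c$, with $\kappa=(n/r\varepsilon)^{O(1)}$ and total error at most $0.1$.

Let $x^*$ minimize $U$. For an exact sample $x$, convexity and integration by parts give

$$\mathbb E\,U(x)-U(x^*)\le\mathbb E\,\nabla U(x)^\top(x-x^*)=d. \tag{2}$$

So $x/\lambda$ is $\varepsilon/2$-optimal with probability at least $0.9$. We return it, rounded into $\mathcal P$. Finally, $n=(d\ell)^{O(1)}$ and $L/\log n=O(\ell)$. ∎

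### 2.3 Compressing a Preconditioner

Let $f$ be a norm with $\|v\|/\kappa\le f(v)\le\|v\|$. Let $Q\subseteq\mathcal B$ be its dual ball, so that $f(y)=\max_{g\in Q}g^\top y$. We use the parameters

$$\tau=1/\kappa,\qquad\sigma=\kappa/(2n^2),\qquad R=n^7,\qquad N=n^{13}.$$

Three more parameters, $h=\kappa^{-O(1)}$, $p=2^{-O(L)}$ and $k=L^{O(1)}$, are fixed below in this order. The constant $C$ is chosen last.

We estimate gradients as in Lee et al. (2018). To estimate at $y$, read from the tape a vector $u$ uniform in $[-\varrho,\varrho]^d$, where $\varrho=\tau/(4d)$. Then take forward differences at $y+u$ with step $h_0$. By convexity, the error in coordinate $i$ lies between $0$ and $\partial_if(y+u+h_0e_i)-\partial_if(y+u)$, so its mean is at most $h_0/\varrho$.

For any constant $a$, a step $h_0=2^{-O(L)}$ thus gives $\nabla f(y+u)$ within $2^{-aL}$, except with probability $2^{-aL}$. We make polynomially many estimates, so they are all accurate with probability at least $1-2^{-L-1}$. An estimate can be repeated exactly from $y$ and the tape address of $u$.

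The matrix will have the form $M=\kappa^{-2}I+\sum_i\hat g_i\hat g_i^\top$, where the $\hat g_i$ are gradient estimates. When $M$ is too small in a direction $v$, we need a gradient with a large component along $v$. Define

$$f_v(y)=\min_{s\in\mathbb R}\{f(y+sv)+4|s|\}=\max\{g^\top y:g\in Q,\ |g^\top v|\le4\},\qquad\Delta_v=f-f_v .$$

The function $\Delta_v$ is nonnegative and 2-Lipschitz. Wherever it is positive, $|\nabla f^\top v|>4$. We accept $y$ as a *witness* if its computed value of $\Delta_v$ is at least $1.5\tau$. Then every witness has $\Delta_v\ge\tau$, and every point with $\Delta_v\ge2\tau$ is accepted.

A witness must have a description much shorter than $d$ numbers. Random points from the tape have one, but they may miss gradients that occur only on tiny sets. Algorithm 3 reaches those gradients by optimizing over a stored $k$-dimensional slice.

> **Algorithm 3: One attempt at compression**
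> 1. Sample $d$ uniform points of $\{f\le1\}$. Their halves are the columns of a matrix $Y$, which is not stored. Draw $\zeta\in\mathbb R^d$ with density proportional to $e^{-\|\zeta\|_1/(dR)}$ and store $\xi=Y^{-\top}\zeta$. With independent $z_1,\dots,z_N\sim\mathcal N(0,\kappa^2I)$ on the tape, define
> $$U(x)=\sum_{j=1}^Nf(x+z_j)+\frac{\|x\|^2}{2\sigma^2}-\xi^\top x,\qquad\pi\propto e^{-U}.$$
> 2. Store the average $m$ of $100d$ samples from $\pi$. Store $W=(w_1,\dots,w_k)$, where each $w_i$ is the difference of two fresh samples. Start with an empty list and $M=\kappa^{-2}I$.
> 3. Let $J^\top MJ=I$. If the computed value of $f$ is at most $2n^{16}\sqrt\kappa$ at every column of $J$, stop. Otherwise let $v$ be an offending column, rounded to $O(L)$ bits.
> 4. Test $N^4$ points $m+z$, with fresh $z\sim\mathcal N(0,\kappa^2I)$.
> 5. Draw a fresh $x_0\sim\pi$ and a fresh $u$. By bisection, find points $x^\pm=x_0+i^\pm hv$, with integers $i^-<0<i^+$, such that $1\le U(x^\pm)-U(x_0)\le2$. For each $x\in\{x^+,x^-\}$ and each $j$:
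>    - estimate $g=\nabla f(x+z_j+u)$;
>    - minimize $f_v(y)-g^\top y$ within $2\tau$ over $y\in m+z_j+W[-1,1]^k$;
>    - test the resulting point.
> 6. If no tested point is a witness, give up. Otherwise append one witness to the list, add $\hat g\hat g^\top$ to $M$ for a fresh gradient estimate $\hat g$ there, and return to step 3.

Write $\bar x$ and $\Sigma$ for the mean and covariance of $\pi$. The Brascamp–Lieb inequality gives $\Sigma\preceq\sigma^2I$. The next two lemmas assume that $Y$ is fixed and satisfies

$$f(v)\le\|Y^{-1}v\|_1\le\beta f(v)\quad\text{for all }v,\qquad\beta=300d^3. \tag{3}$$

The first says that the random linear term makes $\pi$ narrow. This is the source of the square root in (1).

**Lemma 7.** *With probability at least $0.99$ over $\zeta$ and $z_1,\dots,z_N$, we have $f(v)\le\sqrt\kappa\,\|v\|_{\Sigma^{-1}}$ for all $v$.*

*Proof.* Put $\chi=Y^{-1}x$, so that $\xi^\top x=\zeta^\top\chi$. Let $Z=\sum_j\|z_j\|$. We have $\nabla f(x+z)^\top x\ge f(x)-2\|z\|$. Integration by parts therefore gives

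$$d=\mathbb E_\pi\nabla U(x)^\top x\ge\mathbb E_\pi\Big[\Big(\frac N\beta-\|\zeta\|_\infty\Big)\|\chi\|_1+\frac{\|x\|^2}{\sigma^2}\Big]-2Z .$$

Let $\omega=(\|\zeta\|_\infty-N/(2\beta))_+$. Since $\|\chi\|_1\le\beta\|x\|$,

$$\frac N{2\beta}\,\mathbb E_\pi\|\chi\|_1\le d+2Z+(\omega\beta\sigma)^2 .$$

Here $\mathbb EZ\le N\kappa\sqrt d$. Also $\mathbb E\omega^2\le2d(dR)^2e^{-N/(2\beta dR)}\le(\beta\sigma)^{-2}$, because $N/(2\beta dR)\ge n^2/600$. Hence $\mathbb E\|\chi\|_1\le6\beta\sqrt d\,\kappa$.

The derivative of $\mathbb E_\pi\chi_i$ with respect to $\zeta_i$ is $\mathrm{Var}_\pi\chi_i$. Integration by parts in $\zeta_i$ gives

$$\mathbb E\sum_i\mathrm{Var}_\pi\chi_i\le\frac{\mathbb E\|\chi\|_1}{dR}\le\frac\kappa{100d}.$$

With probability at least $0.99$, the sum of variances is thus at most $\kappa/d$. On this event, Cauchy–Schwarz gives

$$f(v)\le\|Y^{-1}v\|_1\le\sum_i\sqrt{\mathrm{Var}_\pi\chi_i}\;\|v\|_{\Sigma^{-1}}\le\sqrt\kappa\,\|v\|_{\Sigma^{-1}}.\qquad∎$$

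The second lemma says that a single translate of $f$ is almost affine on a set of non-negligible $\pi$-measure.

**Lemma 8.** *Fix $z_1,\dots,z_N$ and a translate $\varphi$ of $f$. Put*

$$B(y,x)=\varphi(y)-\varphi(x)-\nabla\varphi(x)^\top(y-x),\qquad\mathcal C_\varphi(x)=\{y:B(y,x)\le n^{-5}\}.$$

*If $p\ge e^{-n^2}$, then $\Pr[\pi(\mathcal C_\varphi(x))<p]\le2ep$ over the choice of $\xi$ and of $x\sim\pi$.*

*Proof.* Write $\pi_\xi$ for $\pi$, and let $\pi'_\xi$ be the probability density proportional to $\pi_\xi e^{-R\varphi}$. Direct substitution shows that

$$\pi'_{\xi+R\nabla\varphi(x)}(x)=\frac{\pi_\xi(x)}{\mathbb E_{y\sim\pi_\xi}e^{-RB(y,x)}} .$$

Let $\nu$ be the density of $\xi$. By (3), every $g\in Q$ has $\|Y^\top g\|_1\le d$, so $\nu(\xi-Rg)\le e\,\nu(\xi)$. For each fixed $x$ we translate the variable $\xi$ by $R\nabla\varphi(x)$. This gives

$$\mathbb E_{\xi,x}\,\frac1{\mathbb E_ye^{-RB(y,x)}}=\iint\nu(\xi-R\nabla\varphi(x))\,\pi'_\xi(x)\,d\xi\,dx\le e .$$

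If $\pi(\mathcal C_\varphi(x))<p$, the denominator on the left is at most $p+e^{-n^2}\le2p$. Markov's inequality finishes the proof. ∎

The third lemma says that a linear function that is bounded on such a set is controlled by a few random measurements. It is a log-concave version of the escape theorem of Gordon (1988), and is proved in Appendix B.

**Lemma 9.** *For $p=2^{-O(L)}$ there is $k=L^{O(1)}$ with the following property. Let $\pi$ be any log-concave density on $\mathbb R^d$, with mean $\bar x$ and covariance $\Sigma$, and let $\pi(\mathcal C)\ge p$. Let $w_1,\dots,w_k$ be differences of independent samples from $\pi$. With probability at least $1-p$,*

$$\sup_{y\in\mathcal C}b^\top(y-\bar x)+\sum_{i=1}^k|b^\top w_i|\ge2\|b\|_\Sigma\qquad\text{for all }b\in\mathbb R^d. \tag{4}$$

*Proof of Theorem 4.* We make up to $L+1$ independent attempts and return the first that stops in step 3. We show that such an attempt satisfies (1), and that each attempt stops there with probability at least $1/2$.

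**The list is short.** The vector $v$ in step 3 has $\|v\|_M\le2$, and hence $\|v\|\le2\kappa$. At a witness $y$ we have $\Delta_v(y+u)>0$, so the estimate satisfies $|\hat g^\top v|>2\ge\|v\|_M$. Thus $\hat g^\top M^{-1}\hat g\ge1$, and the update at least doubles $\det M$. After $t$ updates,

$$2^t\kappa^{-2d}\le\det M\le(1+4t)^d .$$

This fails at $t=5n$, so there are fewer than $5n$ updates.

Every estimate satisfies $|\hat g^\top w|\le f(w)+\|w\|/\kappa\le2f(w)$ for all $w$. This gives the left inequality in (1). If the attempt stops, then $f(Jw)\le3n^{16}\sqrt{d\kappa}\,\|w\|$ for all $w$, which gives the right one.

**Resources.** The record consists of $m$, $W$ and the list. A list entry consists of two tape addresses and at most $k$ coefficients. So the record has $dL^{O(1)}$ bits, and an entry of $M$ is computed by repeating the gradient estimates.

To read an entry of $Y$, we rerun the sampler on the same part of the tape. Lemma 5 then computes $\xi$. Samples from $\pi$ come from Lemma 6. The minimizations in step 5 and in the definition of $f_v$ are convex problems in at most $k$ variables. The ellipsoid method with a value oracle solves them in $L^{O(1)}$ steps (Grötschel et al., 1988, Section 4.3).

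An attempt uses polynomially many samples. For large $C$, and provided event (b) below holds, they can all be coupled with exact independent samples with probability at least $0.99$. We analyze the exact samples. The stored copies differ from them by $2^{-aL}$, for a constant $a$ as large as we wish. Since $f$ is Lipschitz, this acts as an error in its values, which the margins in the tests absorb.

**The setup is good.** Each of the following events fails with probability at most $0.01$. Events (b) to (f) are considered for a fixed $Y$ that satisfies (a).

(a) *Inequality (3) holds.* Its left half holds because the columns of $Y$ lie in $\{f\le1\}$. For the right half, let $a_i$ be orthogonal to all columns but the $i$th and have dual norm 1. For uniform $y\in\{f\le1\}$, the density of $a_i^\top y$ is at most $d/2$, since the body contains a double cone over its central section. So with probability at least $0.99$, we have $|a_i^\top Ye_i|\ge1/(200d^2)$ for all $i$. Then $\|Y^{-1}v\|_1\le200d^3f(v)$, which leaves room for rounding.

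(b) *$\|\xi\|\le N$ and $\sum_j\|z_j\|\le\kappa^2$.* This follows from $\|\xi\|\le\beta\|\zeta\|_\infty$, the tail of $\zeta$ and Markov's inequality. On this event, $U$ satisfies the hypothesis of Lemma 6 with parameter $\kappa^{O(1)}$. Also $\mathbb E_\pi\nabla U=0$ gives $\|\bar x\|\le2N\sigma^2\le\kappa^3$.

(c) *The conclusion of Lemma 7 holds.*

(d) *$\|m-\bar x\|_{\Sigma^{-1}}\le1$.* The square of the left side has mean $0.01$.

(e) *Bad pairs have measure at most $800Np$.* Call a pair $(x,u)$ *bad* if $\|x-\bar x\|_{\Sigma^{-1}}>n^2-1$, or if (4) fails for $\mathcal C_\varphi(x)$ with $\varphi=f(\cdot+z_j+u)$ for some $j$. Pairs are measured by the product of $\pi$ and the law of $u$. The first condition has measure at most $p$, by fact (F1) in Appendix B. By Lemmas 8 and 9, the second has expected measure at most $N(2e+1)p$. Markov's inequality gives the claim.

(f) *Rare sets contain few of the $z_j$.* Precisely, let $x$ and $v$ be any points of norm at most $\kappa^4$ on the grid used for rounding in step 3. If

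$$\Pr_{z\sim\mathcal N(0,\kappa^2I)}[\Delta_v(x+z)\ge2\tau]\le1/N,$$

then fewer than $n^2$ indices $j$ have $\Delta_v(x+z_j)\ge2\tau$. There are $2^{O(n)}$ such pairs, and each violates the claim with probability at most $1/(n^2)!$.

**A witness is found.** Assume (a) to (f). Fix an iteration and its vector $v$, so that $f(v)>n^{16}\sqrt\kappa$. We show that the iteration gives up with probability $O(2^{-L})$.

If $\Pr_z[\Delta_v(m+z)\ge2\tau]\ge N^{-3}$, step 4 finds a witness except with probability $e^{-N}$. So suppose this probability is smaller. By Cauchy–Schwarz, moving the center of the Gaussian by at most $\kappa$ raises it to at most $\sqrt{eN^{-3}}\le1/N$. Rounding $x$ to the grid and applying (f), we obtain

$$\|x-m\|\le\kappa/2\quad\Longrightarrow\quad\Delta_v(x+z_j)\le4\tau\ \text{ for all but }n^2\text{ indices }j. \tag{5}$$

Now consider step 5. If $(x_0,u)$ is not bad, the set $\{U\le U(x_0)+2\}$ lies in a ball of radius $\kappa^{O(1)}$ on which $U$ is $\kappa^{O(1)}$-Lipschitz. Also $1\le\|v\|\le2\kappa$. So for a suitable $h=\kappa^{-O(1)}$, the bisection succeeds with $|i^\pm|\le\kappa^{O(1)}$.

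Whenever $U(x_0+ihv)\le U(x_0)+2$, we have $\pi(x_0)\le e^2\pi(x_0+ihv)$. Since $x_0$ and $u$ are drawn after $v$ is fixed, (e) gives, for each integer $i$,

$$\Pr\big[(x_0+ihv,u)\text{ is bad and }U(x_0+ihv)\le U(x_0)+2\big]\le800e^2Np .$$

Choose $p=2^{-O(L)}$ so small that the sum over all $|i|\le\kappa^{O(1)}$ is at most $2^{-L}$. We may then assume that neither $(x^+,u)$ nor $(x^-,u)$ is bad. Suppose that step 5 finds no witness. We derive a contradiction.

Fix $x\in\{x^+,x^-\}$ and an index $j$. Let $\varphi=f(\cdot+z_j+u)$ and $g=\nabla\varphi(x)$. The tested point $y$ has $\Delta_v(y)<2\tau$ and $f(y)\ge g^\top y$. So the minimum of $f_v(y)-g^\top y$ over the slice is at least $-4\tau$. By the minimax theorem, there is $g'\in Q$ with $|g'^\top v|\le4$ such that $b=g'-g$ satisfies

$$b^\top(m+z_j)-\sum_i|b^\top w_i|\ge-4\tau. \tag{6}$$

Since $f$ is homogeneous, $B(y,x)=f(y+z_j+u)-g^\top(y+z_j+u)$. As $g'\in Q$, every $y\in\mathcal C_\varphi(x)$ has $b^\top(y+z_j+u)\le n^{-5}$. Subtracting (6) and using (d), we get

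$$b^\top(y-\bar x)+\sum_i|b^\top w_i|\le2n^{-5}+\|b\|_\Sigma\qquad\text{for all }y\in\mathcal C_\varphi(x).$$

Comparison with (4) gives $\|b\|_\Sigma\le2n^{-5}$. We also know that $\|x-m\|_{\Sigma^{-1}}\le n^2$ and $f_v(x+z_j)\ge g'^\top(x+z_j)$. Therefore

$$\begin{aligned}\Delta_v(x+z_j)&\le\big[f(x+z_j)-g^\top(x+z_j)\big]-b^\top(m+z_j)-b^\top(x-m)\\&\le\tau/2+4\tau+2n^{-3}\le3n^{-3}.\end{aligned} \tag{7}$$

Because $\|x-m\|\le\sigma n^2=\kappa/2$, we may use (5) for all but $n^2$ indices and (7) for the rest:

$$\sum_{j=1}^N\Delta_v(x^\pm+z_j)\le4N\tau+3/n\le1/2 .$$

Let $\tilde U\le U$ be the function obtained from $U$ by replacing $f$ with $f_v$. Then

$$\tilde U(x^\pm)\ge U(x_0)+1/2\ge\tilde U(x_0)+1/2 .$$

Write $x^+-x^-=sv$. The convex function $t\mapsto\tilde U(x_0+tv)$ has slope at most $-1/(2s)$ at $x^-$ and at least $1/(2s)$ at $x^+$. Each translate of $f_v$ has slope in $[-4,4]$ along $v$. Hence

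$$\frac1s\le8N+\frac{s\|v\|^2}{\sigma^2}\le8N+16n^4s,$$

which forces $s\ge1/(10N)$. On the other hand, $s\|v\|_{\Sigma^{-1}}=\|x^+-x^-\|_{\Sigma^{-1}}\le2n^2$. By (c),

$$f(v)\le\sqrt\kappa\,\|v\|_{\Sigma^{-1}}\le20n^{15}\sqrt\kappa .$$

This contradicts the choice of $v$.

There are at most $5n$ iterations, and $2^L\ge n^C$. So an attempt stops in step 3 with probability at least $1/2$. Together with the bound on the gradient estimates, this proves the theorem. ∎

## 3 Conclusions and Open Problems

We have shown that convex functions can be minimized to high accuracy in nearly linear memory with quasi-polynomially many function values. The polynomial dependence on $1/\varepsilon$ that small memory forces for feasibility problems does not arise here. In online learning, this gives the sequential-variation bound without smoothness and without storing a matrix.

Several questions remain. First, our query bound is not polynomial, and the constants in its exponent are large. A polynomial bound would follow if the factor $\sqrt\kappa$ in (1) could be removed for a record that can be found at polynomial cost. Second, our memory bound contains a power of $\log(1/\varepsilon)$, so it improves on cutting planes only while $\log(1/\varepsilon)$ is below a small power of $d$.

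Finally, Theorem 2 queries each cost function many times, and the learner does not pay for these queries. Spreading them over many trials would require a record that stays valid while the cost drifts. We do not know how close to $\sqrt{\mathrm{EVAR}_T}$ the regret can be with nearly linear memory and a constant number of queries per trial.

## Appendix A: Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* The argument is standard. Liu et al. (2025) give much faster methods for linear algebra in linear space.

After clearing the denominator, $M$ is an integer matrix whose minors have $dL^{O(1)}$ bits. Let $q>d$ be a prime. We compute $\mathrm{tr}\,M^j=\sum_ie_i^\top M^je_i$ modulo $q$ for all $j\le d$ by repeated matrix–vector products. This stores two vectors and $d$ traces. Newton's identities then give $\det M$ modulo $q$.

Polynomially many primes of $O(\log n)$ bits determine $\det M$. We combine the residues one at a time by the Chinese remainder theorem. The same method computes any minor, and Cramer's rule gives the entries of $M^{-1}$.

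Now let $M$ be positive definite, and let $M_i$ be its leading $i\times i$ block. Take the $i$th column of $J$ to be $M_i^{-1}e_i/\sqrt{(M_i^{-1})_{ii}}$, padded with zeros. Then $J^\top MJ=I$. ∎

*Proof of Lemma 6.* We use slice sampling. Start at $x_0=0$. In step $i$, put $s_i=U(x_{i-1})+E_i$ with a standard exponential variable $E_i$, and draw $x_i$ uniformly from $\{U\le s_i\}$. The density proportional to $e^{-U}$ is stationary for this chain. The contraction argument below is similar to that of Natarovskii et al. (2021).

For $s>\min U$, let $F(s)=\mathrm{vol}\{U\le s\}$ and

$$I(s)=\int_{\min U}^sF=\mathrm{vol}\{(x,t):t\ge0,\ U(x)+t\le s\}.$$

By the Brunn–Minkowski inequality, $F^{1/d}$ and $I^{1/(d+1)}$ are concave. Given $s_i=s$, the law of $U(x_i)$ is stochastically increasing in $s$, and its mean is $s-I(s)/F(s)$. This mean is locally Lipschitz. By the concavity of $I^{1/(d+1)}$, its derivative $IF'/F^2$ is at most $d/(d+1)$.

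Couple the chain monotonically with a stationary copy $x_i'$. Using (2) for the initial gap, we get

$$\mathbb E|U(x_i)-U(x_i')|\le\Big(\frac d{d+1}\Big)^i(2\kappa+d).$$

This is at most $1/\kappa$ after $O(n)$ steps. Shifting an exponential variable by $t$ changes its law by at most $|t|$ in total variation. After one more step, the chain is therefore within $1/\kappa$ of stationarity. For the same reason, rounding an iterate finely enough changes the law of the next level by at most $1/\kappa$.

Except with probability $O(n/\kappa)$, all $E_i$ lie in $[1/\kappa,\kappa]$. Each level set then lies in a ball of radius $\kappa^{O(1)}$. By convexity and the hypothesis, $U$ is $\kappa^{O(1)}$-Lipschitz on twice that ball. So the level set contains a ball of radius $\kappa^{-O(1)}$ around $x_{i-1}$, and it becomes a $\kappa^{O(1)}$-body after translation and scaling.

Along each ray from $x_{i-1}$, the function $U$ crosses the level with slope at least $\kappa^{-O(1)}$. Bisection therefore computes the gauge with $L^{O(1)}$ queries. ∎

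## Appendix B: Proof of Lemma 9

We use two known facts about a log-concave vector $X\in\mathbb R^D$ that is *isotropic*, meaning that it has mean zero and identity covariance. The constants $c_0,C_0>0$ are absolute.

**(F1)** (Klartag, 2023, combined with Gromov and Milman, 1983.) For every 1-Lipschitz $\phi$ and every $t\ge0$,

$$\Pr[|\phi(X)-\mathbb E\phi(X)|\ge t]\le3\exp\big(-c_0t/\sqrt{\log2D}\big).$$

**(F2)** (Bizeul and Klartag, 2025. The upper bound goes back to Eldan and Lehec, 2014.) Let $G$ be a standard Gaussian vector, and let $\phi$ be nonnegative, convex and positively homogeneous. Then

$$(C_0\log2D)^{-C_0}\,\mathbb E\phi(G)\le\mathbb E\phi(X)\le(C_0\log2D)^{C_0}\,\mathbb E\phi(G).$$

Statement (4) is affine invariant and homogeneous in $b$. So assume that $X\sim\pi$ is isotropic and that $\|b\|=1$. It suffices to consider $b$ in

$$\mathcal A=\Big\{b:\|b\|=1,\ \sup_{y\in\mathcal C}b^\top y\le2\Big\},$$

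which we may assume is nonempty. Since $\pi(\mathcal C)\ge p$, fact (F1) gives $\sup_{y\in\mathcal C}b^\top y\ge-L^{O(1)}$ for every unit vector $b$. It remains to bound

$$\Phi=\inf_{b\in\mathcal A}\sum_{i=1}^k|b^\top w_i|$$

from below.

The function $\phi(x)=\max\{0,\sup_{b\in\mathcal A}b^\top x\}$ is 1-Lipschitz and at most 2 on $\mathcal C$. By (F1), $\mathbb E\phi(X)\le L^{O(1)}$. The vector $X'=(2k)^{-1/2}\sum_iw_i$ is also isotropic and log-concave. Applying (F2) to $X$ and to $X'$ gives $\mathbb E\phi(X')\le L^{O(1)}$, with a bound that does not depend on $k$.

Each $b^\top w_i$ is log-concave with variance 2, so $\mathbb E|b^\top w_i|\ge c_1$ for an absolute constant $c_1>0$. Let $\epsilon_i$ be independent random signs. Symmetrization, the contraction principle and the symmetry of the $w_i$ give

$$c_1k-\mathbb E\Phi\le2\,\mathbb E\sup_{b\in\mathcal A}\sum_i\epsilon_i|b^\top w_i|\le2\,\mathbb E\sup_{b\in\mathcal A}\sum_i\epsilon_ib^\top w_i\le2\sqrt{2k}\;\mathbb E\phi(X').$$

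If $k$ is a sufficiently large power of $L$, it follows that $\mathbb E\Phi\ge c_1k/2$.

Finally, $\Phi$ is a $\sqrt{2k}$-Lipschitz function of the $2k$ samples, which together form an isotropic log-concave vector in $\mathbb R^{2kd}$. By (F1),

$$\Pr[\Phi<c_1k/4]\le3\exp\big(-\Omega(\sqrt{k/\log(4kd)})\big)\le p .$$

Outside this event, the left side of (4) is at least $c_1k/4-L^{O(1)}\ge2$ for every $b\in\mathcal A$. ∎
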